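# The Exact Regret Exponents of Bayesian Optimization with Stationary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian optimization, a learner maximizes a sample path of a known Gaussian process on $[0,1]^d$ from $T$ noisy evaluations. For a prior of smoothness $\nu$, general-purpose analyses give regret about $T^{(\nu+d)/(2\nu+d)}$. For smooth priors and for Brownian motion, regret near $\sqrt T$ is achievable. We show that neither rate describes stationary priors in general, and we determine the rates that do. Let $\nu\le2$ and $z=d(1/\nu-1/2)$. On every stationary prior of smoothness $\nu$, Thompson sampling has expected regret $\tilde O(T^{(1+z)/(2+z)})$, and there is a fixed prior on which no algorithm improves this exponent. We also find the largest exponent that a fixed prior can force at *all* large horizons. It is $1/2$ when $z\le1$ and $(1+z)^2/((1+z)^2+4z)$ when $z>1$, and Thompson sampling matches it too. Both upper bounds follow from one regret bound, stated in terms of the second differences of the prior. That bound needs no spectral density, no Markov property, and no assumption about the sample path near its maximum.

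## 1 Introduction

Suppose that a function $f$ on $[0,1]^d$ is drawn from a known Gaussian process, and that a learner evaluates it, with noise, at adaptively chosen points $x_1,\dots,x_T$. The learner's Bayesian regret is the expectation of $\sum_t(\max f-f(x_t))$. The standard way to bound it is through the maximum information gain of the prior [SKKS10, RV14]. For a Matérn prior of smoothness $\nu$ this gives the exponent $(\nu+d)/(2\nu+d)$ [VKP21]. The same exponent can be achieved for a *worst-case* function of Hölder smoothness $\nu$ [LWS21], so the bound gains nothing from the randomness of $f$. For some priors much more is known. Regret close to $\sqrt T$ is achievable when the sample paths are twice differentiable with a quadratic peak [Sca18, Iwa25, TI26], and also for one-dimensional Brownian motion [WTS22].

These results leave open what happens for a general stationary prior. Does stationarity always lead to regret near $\sqrt T$, and if not, how large can the regret be at a given smoothness? We answer both questions. The prior is fixed as $T$ grows, so there are two exponents to determine: the one it can force infinitely often, and the one it can force at every large horizon. Write $R^*_k(T)$ for the optimal Bayesian regret under the kernel $k$. For $0<\nu\le2$ let

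$$z=d\Big(\frac1\nu-\frac12\Big).$$

We prove that, with the maxima taken over all stationary kernels of smoothness $\nu$,

$$\max_k\ \limsup_{T\to\infty}\frac{\log R_k^*(T)}{\log T}=\overline\theta:=\frac{1+z}{2+z},$$

$$\max_k\ \liminf_{T\to\infty}\frac{\log R_k^*(T)}{\log T}=\underline\theta:=\begin{cases}\dfrac12,& z\le1,\\[2mm] \dfrac{(1+z)^2}{(1+z)^2+4z},& z>1.\end{cases}$$

Thompson sampling attains both upper bounds (Theorem 8), and explicit priors attain the lower bounds (Theorem 10). The classical exponent is the first formula with $d/\nu$ in place of $z$, so we improve it polynomially for every $d$ and every $\nu\le2$. For $d=4$ and $\nu=1$, for example, the classical exponent is $5/6$, while $\overline\theta=3/4$ and $\underline\theta=9/17$. There are two thresholds. Below $\nu=2$, a stationary prior can force regret polynomially larger than $\sqrt T$ infinitely often. Below $\nu=2d/(d+2)$, it can do so at all large horizons.

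The upper bounds come from a regret bound for each individual kernel (Theorem 1), which depends only on a local packing number. The hard priors have widely separated length scales. For kernels assembled from the usual building blocks, Theorem 1 gives regret $\tilde O(\sqrt T)$ instead.

### 1.1 Related work

The information gain analysis is due to [SKKS10] for GP-UCB and to [RV14] for Thompson sampling. Scarlett [Sca18] showed that it can be loose, proving upper and lower bounds near $\sqrt T$ for smooth priors in one dimension. Iwazaki [Iwa25] obtained $\tilde O(\sqrt T)$ regret with high probability in any dimension, for squared exponential and sufficiently smooth Matérn kernels. Takeno and Iwazaki [TI26] extended this to all Matérn kernels with $\nu>2$. These analyses rely on a quadratic peak, following [FSZ12], and their constants depend on the sample path. Weakening the smoothness requirement and bounding the expected regret are both raised as open directions in [Iwa25]. The analysis of [WTS22] is specific to Brownian motion. Shekhar and Javidi [SJ18] treat general kernels, with bounds in terms of the random near-optimality dimension of the sample path. The expression $d(1/\nu-1/2)$ is familiar as the near-optimality dimension of a function that is assumed to have a quadratic peak [BMSS11]. The noise-free lower bound of [GAOS10] chooses the prior after the horizon, whereas ours use one stationary prior for all horizons.

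Our proofs use several known techniques. One is to shift Gaussian noise along a candidate's feature vector, which favors that candidate when all feature vectors have equal norm. Neel, Roth, Vietri and Wu [NRVW19] use this device to analyze objective perturbation. Lemma 4 uses a frequency-weighted form of it, and needs none of their theorems. Related arguments show that random objectives have isolated optima [MVV87, KP90, BDGR22]. Lemma 2 is the maximal dissociated set argument from additive combinatorics, as in [Cha02]. Lemma 5 combines the low-rank splitting of [VKP21] with local counting of the kind used in [JBG20, CGS21, Iwa25].

## 2 Preliminaries

We define the learning problem and two quantities attached to a kernel, and then record the Gaussian facts that we use.

Let $X=[0,1]^d$. Let $f$ be a centered Gaussian process on $\mathbb R^d$ with continuous stationary kernel $k(y)=\mathbb E f(x)f(x+y)$, scaled so that $k(0)\le1$. In round $t$ the learner chooses $x_t\in X$ and observes $f(x_t)+\sigma\zeta_t$. Here $\sigma>0$ is fixed and the $\zeta_t$ are independent standard normals. Write $\Delta(x)=\max_Xf-f(x)$, and let $x^*(f)$ be the lexicographically first maximizer of $f$ on $X$. Let $\hat f_t$ and $\sigma_t$ be the posterior mean and standard deviation given the first $t-1$ rounds.

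**Definition 2.1 (Bayesian regret).** The Bayesian regret of an algorithm is $\mathbb E\sum_{t\le T}\Delta(x_t)$. We write $R_k^*(T)$ for its infimum over all randomized algorithms that know $k$, $\sigma$ and $T$.

**Definition 2.2 (Smoothness).** Let $\omega(y)$ be the standard deviation of $f(y)-2f(0)+f(-y)$, so that

$$\omega(y)^2=6k(0)-8k(y)+2k(2y).$$

The kernel has *smoothness* $\nu\in(0,2]$ if there is $A\ge1$ with $\omega(y)\le A|y|^\nu$ for all $y$.

For $\nu\le1$ this holds whenever $k(0)-k(y)=O(|y|^{2\nu})$. A Matérn kernel with parameter $\nu<2$ has smoothness $\nu$. Squared exponential kernels and Matérn kernels with parameter above 2 have smoothness 2.

**Definition 2.3 (Local packing number).** For $L\ge1$ and $\epsilon>0$, let $K_L(\epsilon)$ be the largest size of a set $Y\subset[-1,1]^d$ such that $\omega(y)\le L\epsilon$ for all $y\in Y$, and $\omega(y-y')>\epsilon/L$ for all distinct $y,y'\in Y$.

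By Bochner's theorem, $k(y)=\int\cos(\xi\cdot y)\,d\mu(\xi)$ for a symmetric measure $\mu$ of mass at most 1. Norms and inner products of functions of $\xi$ are taken with respect to $\mu$. Define

$$v_y(\xi)=|e^{\mathrm i\xi\cdot y}-1|,\qquad u_y(\xi)=v_y(\xi)^2=2-2\cos(\xi\cdot y),\qquad \rho(y)=\|v_y\|_4 .$$

Then $\omega(y)=\|u_y\|_2=\rho(y)^2$. Pointwise, $v_{-y}=v_y$ and $v_{y+y'}\le v_y+v_{y'}$. Therefore

$$\rho(y+y')\le\rho(y)+\rho(y'),\qquad \operatorname{sd}\big(f(x+y)-f(x)\big)=\|v_y\|_2\le\rho(y). \tag{1}$$

We use three standard facts (see [AT07, Bog98]).

- **Continuity.** By (1) and Dudley's entropy bound, a prior of smoothness $\nu$ has continuous paths. Moreover $\mathbb E\sup|f(x)-f(x')|=O(\delta^{\nu/4})$, where the supremum is over $x,x'\in X$ with $|x-x'|\le\delta\le1$.
- **Borell–TIS inequality.** If $G$ is a bounded centered Gaussian process with variances at most 1, then $\Pr[\sup|G|\ge\mathbb E\sup|G|+r]\le e^{-r^2/2}$ for $r>0$.
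- **Cameron–Martin formula.** If $Z$ is a finite linear combination of values of $f$ and $h(x)=\mathbb E[Zf(x)]$, then for every measurable set $\mathcal A$ of paths,

$$\Pr[f+h\in\mathcal A]=\mathbb E\big[\mathbf 1\{f\in\mathcal A\}\,e^{Z-\mathbb EZ^2/2}\big]. \tag{2}$$

In Theorem 1 and its proof, implicit constants depend only on $d,\nu,A,\sigma$. Afterwards they may also depend on the kernel.

## 3 A regret bound for every stationary prior

In this section we bound the regret of Thompson sampling by the local packing number. The main task is to show that few regions of $X$ contain a nearly optimal point.

**Filtering the shift.** Suppose that the region around a point $p$ is nearly optimal. If a small shift of the prior turns that region into the winner, then it is not much more likely to be nearly optimal than to win. Since there is only one winner, few regions can be nearly optimal.

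The obvious shift is a multiple of $k(\cdot-p)$. It gives $p$ an advantage proportional to $k(0)-k(y)$ over $p+y$, which is too small for a rough prior. We therefore reweight its frequencies by a function $m\ge0$. The advantage is then proportional to $\langle m,u_y\rangle\ge0$, and the cost of the shift is proportional to $\|m\|_2$. For a single $y$, the best ratio of the two is $\|u_y\|_2=\omega(y)$, which is why second differences appear. We show that one $m$ works for all $y$ with $\omega(y)$ above a given threshold, at a logarithmic loss.

> **Algorithm 1: Thompson sampling**
>
> **Input:** kernel $k$, noise level $\sigma$.
>
> For $t=1,2,\dots$: draw $f_t$ from the posterior given the first $t-1$ rounds, and query $x_t=x^*(f_t)$.

We write $R_k(T)$ for the Bayesian regret of Algorithm 1.

**Theorem 1.** *Let $k$ be a stationary kernel of smoothness $\nu$, and let $L=\log^4T$. For all $T\ge T_0(d,\nu,A,\sigma)$,*

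$$R_k(T)\le L\sup_{T^{-1/2}\le\epsilon\le1}\min\Big\{T\epsilon,\ \frac{K_L(\epsilon)}{\epsilon}\Big\}.$$

*Proof.* Throughout, $T$ is large. For each accuracy $\epsilon$ we cover $X$ by cells and show the following:

- Few cells contain a nearly optimal point (Lemma 4).
- Each cell is queried few times at points of large posterior variance (Lemma 5).
- The regret is controlled by the posterior standard deviations of the queries (Lemma 6).

The first two steps rest on the next lemma. Lemmas 2 and 6 are routine and are proved in the Appendix.

**Lemma 2 (Short bases).** *There is a positive integer $n=O(\log T)$ with the following property. Every $S\subset[-1,1]^d$ contains points $y_1,\dots,y_j$, with $j\le n$, such that each $y\in S$ can be written as*

$$y=\sum_{i\le j}c_iy_i+e,\qquad c_i\in\{-1,0,1\},\qquad\rho(e)\le1/T .$$

We call these points a *basis* of $S$.

**Lemma 3 (Filter).** *For every $\eta\ge4/T^2$ there is a finite combination $m=\sum_yw_yu_y$, with all $w_y\ge0$, such that $\|m\|_2\le16n^2/\eta$ and*

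$$\langle m,u_y\rangle\ge1\quad\text{for all }y\in[-1,1]^d\text{ with }\omega(y)>\eta .$$

*Proof.* For $l\ge0$ let $S_l=\{y\in[-1,1]^d:2^l\eta<\omega(y)\le2^{l+1}\eta\}$. Only finitely many of these sets are nonempty, since $\omega\le4$. Let $U_l=\sum_iu_{y_i}$, where the sum runs over a basis of $S_l$. Then $\|U_l\|_2\le n2^{l+1}\eta$.

For $y\in S_l$ we have $v_y\le\sum_iv_{y_i}+v_e$ pointwise, and so $u_y\le2nU_l+2u_e$. Take the inner product with the nonnegative function $u_y$, and use $\omega(e)\le T^{-2}\le\omega(y)/4$:

$$\omega(y)^2\le2n\langle U_l,u_y\rangle+2\omega(e)\omega(y)\le2n\langle U_l,u_y\rangle+\tfrac12\omega(y)^2 .$$

Thus $\langle U_l,u_y\rangle\ge(2^l\eta)^2/(4n)$. Set $m=\sum_l4nU_l/(2^l\eta)^2$. All terms are nonnegative, so $\langle m,u_y\rangle\ge1$ on every $S_l$. Finally, $\|m\|_2\le\sum_l8n^2/(2^l\eta)\le16n^2/\eta$. ∎

Now fix $\epsilon\in[T^{-1/2},1]$. Let $P\subset X$ be a maximal set with $\omega(p-p')>\epsilon/L$ for distinct $p,p'\in P$. Since $\epsilon/L\ge1/T$, its points are at Euclidean distance at least $(AT)^{-1/\nu}$ from each other. Hence $\log|P|=O(\log T)$. By maximality, the *cells*

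$$B_p=\{x\in X:\omega(x-p)\le\epsilon/L\},\qquad p\in P,$$

cover $X$. Let $\alpha=\epsilon\log T$. Call a cell *active* if it contains a point $x$ with $\Delta(x)\le\alpha$.

**Lemma 4 (Few active cells).** *The expected number of active cells is $O(K_L(\epsilon))$.*

*Proof.* Take $m=\sum_yw_yu_y$ from Lemma 3 with $\eta=L\epsilon$, so that $\|m\|_2=O(1/(\epsilon\log^2T))$. Define

$$Z_p=8\alpha\sum_yw_y\big(2f(p)-f(p+y)-f(p-y)\big),\qquad h_p(x)=\mathbb E[Z_pf(x)] .$$

The spectral representation gives $\operatorname{sd}(Z_p)=8\alpha\|m\|_2=O(1/\log T)$, and

$$h_p(x)=8\alpha\int m(\xi)\cos(\xi\cdot(x-p))\,d\mu(\xi)=h_p(p)-4\alpha\langle m,u_{x-p}\rangle .$$

Suppose that $x\in B_p$ has $\Delta(x)\le\alpha$. Then $\langle m,u_{x-p}\rangle\le\|m\|_2\,\epsilon/L\le1/2$. For every $x'\in X$ with $\omega(x'-p)>L\epsilon$, Lemma 3 gives

$$(f+h_p)(x)-(f+h_p)(x')\ge-\alpha-2\alpha+4\alpha>0 .$$

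So if $B_p$ is active, then $\omega(x^*(f+h_p)-p)\le L\epsilon$. By (2),

$$\sum_{p\in P}\Pr[B_p\text{ is active}]\le\mathbb E\sum_{p\in P}\mathbf 1\{\omega(x^*(f)-p)\le L\epsilon\}\,e^{Z_p}\le K_L(\epsilon)\ \mathbb E\max_{p\in P}e^{Z_p}.$$

The last step holds because the vectors $p-x^*(f)$ that contribute to the sum form a set as in Definition 2.3. With $q=\log T$, Jensen's inequality gives

$$\mathbb E\max_pe^{Z_p}\le\Big(\sum_p\mathbb Ee^{qZ_p}\Big)^{1/q}=\exp\Big(\frac{\log|P|}{q}+\frac q2\big(8\alpha\|m\|_2\big)^2\Big)=O(1).\qquad∎$$

**Lemma 5 (Few uncertain queries per cell).** *For every $p\in P$ and every query sequence, at most $O(\epsilon^{-2}\log^2T)$ rounds $t\le T$ have both $x_t\in B_p$ and $\sigma_t(x_t)>\epsilon$.*

*Proof.* Let $\phi(x)$ be the function $\xi\mapsto e^{\mathrm i\xi\cdot x}$. Regard complex $L^2(\mu)$ as a real Hilbert space, so that $\langle\phi(x),\phi(x')\rangle=k(x-x')$. We first show that $\phi(B_p)$ is close to a subspace of low dimension.

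Take a basis $y_1,\dots,y_j$ of $B_p-p$. Let $E$ be the real span of $\phi(p)$ and the $\phi(p\pm y_i)$, so $\dim E\le2n+1$. For $x\in B_p$ write $x-p=\sum_ic_iy_i+e$, and put $\chi_i=\phi(c_iy_i)$. Pointwise,

$$\Big|\prod_i\chi_i-1-\sum_i(\chi_i-1)\Big|=\Big|\sum_l(\chi_l-1)\Big(\prod_{i<l}\chi_i-1\Big)\Big|\le\sum_{i<l}v_{y_i}v_{y_l}.$$

By Cauchy–Schwarz, $\|v_{y_i}v_{y_l}\|_2\le\rho(y_i)\rho(y_l)\le\epsilon/L$. Also, $\phi(p)\prod_i\chi_i=\phi(x-e)$, and $\phi(p)\big(1+\sum_i(\chi_i-1)\big)\in E$. Therefore

$$\operatorname{dist}(\phi(x),E)\le n^2\epsilon/L+\rho(e)=O(\epsilon/\log^2T). \tag{3}$$

Let $M$ be the number of rounds in the statement, and let $G$ be the kernel matrix of their queries. Posterior variances only increase when observations are discarded. The chain rule for determinants thus gives

$$\log\det(I+G/\sigma^2)\ge M\log(1+\epsilon^2/\sigma^2)\ge\frac{M\epsilon^2}{1+\sigma^2}.$$

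Write $G=G_1+G_2$, where $G_1$ and $G_2$ are the Gram matrices of the projections onto $E$ and $E^\perp$. By (3),

$$\begin{aligned}\log\det(I+G/\sigma^2)&\le\log\det(I+G_1/\sigma^2)+\operatorname{tr}(G_2)/\sigma^2\\&\le(2n+1)\log(1+T/\sigma^2)+O(M\epsilon^2/\log^4T).\end{aligned}$$

For large $T$ the last term is at most half of the lower bound. Hence $M\epsilon^2=O(\log^2T)$. ∎

**Lemma 6.** *There is $b=O(\sqrt{\log T})$ such that $R_k(T)\le b\,\mathbb E\sum_{t\le T}\sigma_t(x_t)+O(1)$.*

We now combine the lemmas. In Lemma 6, the rounds with $\Delta(x_t)>2b\sigma_t(x_t)$ contribute at most $R_k(T)/2$ to the right side. So

$$R_k(T)\le2b\ \mathbb E\sum_{t\le T}\sigma_t(x_t)\,\mathbf 1\{\Delta(x_t)\le2b\sigma_t(x_t)\}+O(1).$$

Rounds with $\sigma_t(x_t)\le2T^{-1/2}$ contribute at most $2\sqrt T$ to the sum. Every other contributing round has $\sigma_t(x_t)\in(\epsilon,2\epsilon]$ for one of the $O(\log T)$ powers of two $\epsilon\in[T^{-1/2},1]$. In such a round $\Delta(x_t)\le4b\epsilon\le\epsilon\log T$, so $x_t$ lies in a cell that is active for this $\epsilon$. By Lemmas 4 and 5, the expected number of these rounds is at most

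$$\min\{T,\ O(K_L(\epsilon)\,\epsilon^{-2}\log^2T)\}.$$

Let $\Psi$ be the supremum in the theorem. Taking $\epsilon=T^{-1/2}$ shows that $\Psi\ge\sqrt T$. We conclude that $R_k(T)=O(\Psi\log^{7/2}T)$, which is at most $L\Psi$ for large $T$. ∎

The algorithm entered only through Lemma 6. The Appendix shows that GP-UCB, with its width tuned to $T$, also satisfies that lemma. All our upper bounds therefore apply to it as well.

### 3.1 Comparing with the bounds for particular kernels

Before turning to the worst case, we check what Theorem 1 gives for familiar priors. Call a kernel with $k(0)=1$ *regular* if

$$\omega(y)\asymp\sum_{j=1}^J|M_jy|^{\nu_j}\quad\text{for }y\text{ near }0, \tag{4}$$

for some matrices $M_j$ and exponents $\nu_j\in(0,2]$.

**Corollary 7.** *Every regular kernel has $R_k(T)=\tilde O(\sqrt T)$. Regular kernels are closed under convex combinations, products, and linear maps of the input.*

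*Proof.* Split $[-1,1]^d$ into $O(1)$ parts, small enough that (4) applies to differences within a part. Let $Y$ be as in Definition 2.3. By (1), any two of its points satisfy $\omega(y-y')\le4L\epsilon$. So $M_j$ maps the points of $Y$ in one part to a set of diameter $O((L\epsilon)^{1/\nu_j})$. Cut that set into $O(L^{2d/\nu_j})$ pieces of diameter $(c\epsilon/L)^{1/\nu_j}$, for a small constant $c$. No two points of $Y$ in the part can share a piece for every $j$. Thus $K_L(\epsilon)\le L^{O(1)}$, and Theorem 1 applies.

Convex combinations and linear maps preserve (4), because $\omega^2$ is linear in $k$ and commutes with linear substitution. The spectral measure of a product $k_1k_2$ is the law of $\xi_1+\xi_2$, with $\xi_1\sim\mu_1$ and $\xi_2\sim\mu_2$ independent. By symmetry it is also the law of $\xi_1-\xi_2$. We have

$$v_y(\xi_1+\xi_2)\le v_y(\xi_1)+v_y(\xi_2),\qquad v_{2y}(\xi_i)\le v_y(\xi_1+\xi_2)+v_y(\xi_1-\xi_2).$$

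Hence $\frac12\max_i\rho_i(2y)\le\rho(y)\le\rho_1(y)+\rho_2(y)$, which gives (4) for the product. ∎

A spectral density of order $|\xi|^{-d-2\nu}$ at infinity, with $\nu<2$, gives $\omega(y)\asymp|y|^\nu$. A finite fourth spectral moment gives $\omega(y)\asymp|\Pi y|^2$, where $\Pi$ projects onto the span of the support of $\mu$. The corollary therefore covers additive and tensor-product models built from squared exponential, smooth periodic, and Matérn kernels with parameter other than 2.

## 4 Upper bounds on the two exponents

We now bound $K_L(\epsilon)$ using smoothness alone. At a single accuracy it can be as large as about $\epsilon^{-z}$, and this gives $\overline\theta$. The packing numbers at different accuracies draw on a common budget, however. A prior that is hard at every horizon must spread this budget over many scales, and this gives $\underline\theta$.

It is convenient to write

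$$\beta^*=\max_{0\le a\le1}\big(a+za(1-a)\big).$$

If $z\le1$, the maximum is at $a=1$ and $\beta^*=1$. If $z>1$, it is at $a=(1+z)/(2z)$ and $\beta^*=(1+z)^2/(4z)$. In both cases $\underline\theta=\beta^*/(1+\beta^*)$.

**Theorem 8 (Upper bounds).** *For every stationary kernel of smoothness $\nu\in(0,2]$,*

$$R_k(T)=\tilde O\big(T^{\overline\theta}\big)\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{\log R_k(T)}{\log T}\le\underline\theta .$$

The next lemma expresses the common budget.

**Lemma 9.** *There is a nondecreasing function $\kappa:\mathbb R\to[0,\infty)$, with $\kappa(s)\le zs+O(1)$ for $s\ge0$, such that for all sufficiently large $w$ and all $s\ge0$,*

$$\log K_{e^w}(e^{-s})\le\kappa(s+2w)-\kappa(s-2w)+O(w).$$

*Proof.* Let $V$ be the span of the support of $\mu$, let $d'=\dim V$, and let $\Pi$ be the orthogonal projection onto $V$. Then $\rho(y)=\rho(\Pi y)$. If $d'=0$, all packing numbers equal 1 and we take $\kappa=0$.

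Otherwise, choose $D>0$ so that the support points with $|\xi|<1/D$ span $V$. For such $\xi$ and for $|y|\le D$, we have $v_y(\xi)\ge|\xi\cdot y|/2$. By compactness of the unit sphere of $V$, there is $c_0>0$ with $\rho(y)\ge c_0|y|$ for all $y\in V$ with $|y|\le D$. Let

$$B(r)=\{y\in V:|y|\le D,\ \rho(y)\le r\},\qquad r_j=2^{-j}c_0D .$$

Points of $B(r)$ have norm at most $r/c_0$. With (1), this gives

$$B(r)+B(r')\subset B(r+r')\quad\text{whenever }r+r'\le r_0. \tag{5}$$

Let $V_j$ be the $d'$-dimensional volume of $B(r_j)$, and let $\kappa_j=\log\big(V_0/(2^{jd'}V_j)\big)$. By (5), $B(r_j)$ contains the dilate $2B(r_{j+1})$. So $0=\kappa_0\le\kappa_1\le\cdots$. By smoothness, $B(r_j)$ contains a Euclidean ball of radius $\Omega(4^{-j/\nu})$. Hence

$$\kappa_j\le d'\Big(\frac1\nu-\frac12\Big)j\log4+O(1)\le zj\log4+O(1).$$

Put $j(s)=\max\{0,\lfloor s/\log4\rfloor\}$ and $\kappa(s)=\kappa_{j(s)}$.

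Let $Y$ be a set as in the definition of $K_{e^w}(e^{-s})$. Its points satisfy $\rho(y)\le e^{(w-s)/2}$, and distinct points satisfy $\rho(y-y')>e^{-(w+s)/2}$. Let $j=j(s-2w)$ and $j'=j(s+2w)$. For large $w$ we have $2r_{j'}\le e^{-(w+s)/2}$. So the sets $\Pi y+B(r_{j'})$, for $y\in Y$, are disjoint.

We claim that $|Y|=O(V_j/V_{j'})$. If $s<2w$, then $j=0$, and the claim holds because the disjoint sets lie in a fixed bounded set. If $s\ge2w$, then for large $w$,

$$2e^{(w-s)/2}+r_{j'}\le r_0e^{w-s/2}\le r_j .$$

Split $[-1,1]^d$ into $O(1)$ parts of diameter at most $D$. If $y,y_0\in Y$ lie in the same part, then $\Pi(y-y_0)\in B(2e^{(w-s)/2})$. By (5), $\Pi y+B(r_{j'})\subset\Pi y_0+B(r_j)$. Comparing volumes in each part proves the claim.

Finally, $\log(V_j/V_{j'})=\kappa_{j'}-\kappa_j+(j'-j)d'\log2$, and $j'-j=O(w)$. ∎

*Proof of Theorem 8.* Let $\tau=\log T$ and $w=4\log\tau$. Theorem 1 and Lemma 9 give

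$$\log R_k(T)\le\sup_{0\le s\le\tau/2}\min\big\{\tau-s,\ \ s+\kappa(s+2w)-\kappa(s-2w)\big\}+O(\log\tau). \tag{6}$$

The second entry of the minimum is at most $(1+z)s+O(\log\tau)$. Since $\min\{\tau-s,(1+z)s\}\le\overline\theta\tau$ for every $s$, the first claim follows.

For the second claim, suppose that $R_k(T)\ge T^\theta$ for all large $T$, where $0<\theta<1$. Let $\beta=\theta/(1-\theta)$. It suffices to prove that $\beta\le\beta^*$.

Let $\lambda=\liminf_{q\to\infty}\kappa(q)/q\in[0,z]$. Let $q\to\infty$ along a sequence on which $\kappa(q)/q\to\lambda$. For each $q$ choose an integer $T$ with $(1-\theta)\tau=q-\sqrt q+o(1)$. By (6), there is an $s\ge0$ for which both entries of the minimum are at least $\theta\tau-O(\log\tau)$. For large $q$ this implies

$$s+2w\le q,\qquad s+\kappa(s+2w)-\kappa(s-2w)\ge\beta q-o(q).$$

Pass to a subsequence on which $s/q\to a\in[0,1]$. Then $\kappa(s-2w)\ge\lambda aq-o(q)$. This follows from the definition of $\lambda$ if $a>0$, and from $\kappa\ge0$ if $a=0$. Therefore

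$$\kappa(s+2w)\ge\gamma q-o(q),\qquad\text{where }\gamma=\beta-a+\lambda a .$$

The left side is at most $\kappa(q)=\lambda q+o(q)$. It is also at most $zaq+o(q)$. So $\gamma\le\lambda$ and $\gamma\le za$, and

$$\beta=a+\gamma-\lambda a\le a+\gamma(1-a)\le a+za(1-a)\le\beta^*.\qquad∎$$

## 5 Priors that attain the exponents

We now show that no algorithm improves either exponent. The hard prior is a sum of smooth fields on widely separated scales. Near the maximum of the coarse fields there is a region on which they are almost constant. The next field turns this region into a bandit problem with many independent arms.

**Theorem 10 (Lower bounds).** *Fix $d\ge1$, $\nu\in(0,2]$ and $\sigma>0$. There are stationary kernels $k$ and $k'$ of smoothness $\nu$ such that*

$$\limsup_{T\to\infty}\frac{\log R^*_k(T)}{\log T}\ge\overline\theta,\qquad\liminf_{T\to\infty}\frac{\log R^*_{k'}(T)}{\log T}\ge\underline\theta .$$

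**The construction.** Let $\nu<2$ and $a\in(0,1)$. Take a positive sequence with $s_{i-1}\le as_i$ for all $i\ge2$. Put $\epsilon_i=e^{-s_i}$ and $\ell_i=\epsilon_i^{1/\nu}$. We take $s_1$ large enough that $\sum_i\epsilon_i^2\le1$ and $\ell_1\le1/4$. Fix a smooth radial function $\psi$, supported in the ball of radius $1/2$, with $\int\psi^2=1$. With independent white noises $W_i$, define

$$F_i(x)=\epsilon_i\,\ell_i^{-d/2}\int\psi\Big(\frac{x-y}{\ell_i}\Big)W_i(dy),\qquad f=\sum_{i\ge1}F_i .$$

Each $F_i$ is smooth, stationary and isotropic, with variance $\epsilon_i^2$. Its values on sets at distance at least $\ell_i$ are independent. The $\ell_i$ decrease at least geometrically and $0<\nu<2$, so

$$\omega(y)^2=O\Big(\sum_i\ell_i^{2\nu}\min\{1,|y|^4/\ell_i^4\}\Big)=O(|y|^{2\nu}).$$

Thus the kernel of $f$ has smoothness $\nu$.

**Lemma 11.** *For this prior there are $c>0$ and integers $T_i$ with*

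$$\log T_i=2s_i+z(s_i-s_{i-1})-o(s_i),$$

*such that $R_k^*(T)\ge c\,\epsilon_i\min\{T,T_i\}$ for all large $i$ and all $T$.*

*Proof.* Drop the index $i$ from $s_i,\epsilon_i,\ell_i,F_i$. All asymptotics are as $i\to\infty$. Let $f_<=\sum_{l<i}F_l$ and $f_>=\sum_{l>i}F_l$, and put $g=f_<+f_>$.

*Step 1: the maximum is high.* Cover $X$ by cubes of side $\ell_l$ and apply the Borell–TIS inequality on each. This gives

$$\mathbb E\sup_X|F_l|=O(\epsilon_l\sqrt{s_l}),\qquad\mathbb E\sup_X\|\nabla^2F_l\|=O(\epsilon_l\ell_l^{-2}\sqrt{s_l}).$$

By Markov's inequality, the following hold with probability $1-o(1)$:

$$\sup_X|f_>|\le\epsilon/4,\qquad\sup_X|f-f_<|\le1/4,\qquad\sup_X\|\nabla^2f_<\|\le H:=s\,\epsilon_{i-1}\ell_{i-1}^{-2}.$$

The value of $f$ at the center of $X$ is independent of its values on $\partial X$. It therefore exceeds $\max_{\partial X}f+1$ with some probability $c_1>0$ that does not depend on $i$. So with probability at least $c_1-o(1)$, the first and third bounds above hold and $f_<$ has a maximizer in the interior of $X$. This event is independent of $F$.

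On this event the gradient of $f_<$ vanishes at that maximizer. Hence $g\ge\max_Xg-\epsilon$ at all points of $X$ within distance $\sqrt{\epsilon/H}$ of it. Among these points we can choose $N$ that are pairwise at distance at least $\ell$, where $N$ is deterministic and

$$\log N=d\log\frac{\sqrt{\epsilon/H}}{\ell}-O(1)=z(s_i-s_{i-1})-O(\log s).$$

In particular $\log N=\Theta(s)$. Given $f_<$ and $f_>$, the values of $F$ at these points are independent $\mathcal N(0,\epsilon^2)$ variables. Let $\Lambda=\sqrt{2\log N}-3$. The largest of the values is at least $(\Lambda+2)\epsilon$ with probability $1-o(1)$. Thus

$$\Pr\big[\max_Xf\ge\max_Xg+(\Lambda+1)\epsilon\big]\ge c_1-o(1). \tag{7}$$

*Step 2: the learner does not find a high value of $F$.* Partition $\mathbb R^d$ into half-open cubes of side $\ell$. There are $e^{O(s)}$ cubes $Q$ that meet $X$. Write $3Q$ and $5Q$ for the concentric dilates of $Q$. Let $F_Q$ be the part of $F$ generated by the white noise in $3Q$. Then $F_Q=F$ on $Q$, $F_Q$ vanishes outside $5Q$, and $F_Q$ is independent of $f-F_Q$.

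Call $Q$ *high* if $\sup|F_Q|\ge\Lambda\epsilon$. Call a function *moderate* if its supremum norm is at most $s\epsilon$. The law of $\sup|F_Q|/\epsilon$ does not depend on $i$ or $Q$, and $F_Q$ has variance at most $\epsilon^2$. By Borell–TIS, there is a constant $C$ such that

$$\Pr[Q\text{ is high}]\le\pi:=e^{C\sqrt s}/N=o(1),\qquad\Pr[F_Q\text{ is not moderate}]\le e^{-s^2/4}.$$

Fix any algorithm and any round $t$, and let $n_0=\lfloor\sigma^2/(\epsilon^2s^4)\rfloor$. Let $E_Q$ be the event that $x_t\in Q$ or that at least $n_0$ of $x_1,\dots,x_{t-1}$ lie in $5Q$. Then

$$\sum_Q\mathbf 1_{E_Q}\le1+5^dt/n_0. \tag{8}$$

We show that $E_Q$ is almost independent of $F_Q$. Stop the run when the algorithm has chosen $x_t$ or has received $n_0$ observations from $5Q$, whichever comes first. The stopped run determines $E_Q$. For moderate $\varphi$ and $\varphi'$, compare its laws under $F_Q=\varphi$ and under $F_Q=\varphi'$, holding $f-F_Q$ and the algorithm's random seed fixed. Under $\varphi$, the log likelihood ratio is

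$$\sum_j\big(\delta_j\zeta_j+\delta_j^2/2\big),\qquad\delta_j=\frac{\varphi(x_j)-\varphi'(x_j)}{\sigma},$$

where the sum is over the observations of the stopped run. The $\delta_j$ are predictable, and $\sum_j\delta_j^2\le n_0(2s\epsilon/\sigma)^2\le4/s^2$. By the Gaussian martingale tail bound, the log likelihood ratio exceeds 1 with probability at most $e^{-s^2/32}$. Therefore

$$\Pr[E_Q\mid F_Q=\varphi]\le e\Pr[E_Q\mid F_Q=\varphi']+e^{-s^2/32}.$$

Average over moderate $\varphi'$, which have total probability at least $1/2$. Then integrate over the values of $\varphi$ that make $Q$ high. We obtain

$$\Pr[Q\text{ is high and }E_Q]\le2e\,\pi\Pr[E_Q]+2e^{-s^2/32}.$$

If $F(x_t)\ge\Lambda\epsilon$, then the cube $Q$ containing $x_t$ is high and $E_Q$ occurs. Summing over $Q$ and using (8),

$$\Pr[F(x_t)\ge\Lambda\epsilon]\le2e\,\pi\,(1+5^dt/n_0)+o(1).$$

Set $T_i=\lfloor n_0/(s\pi)\rfloor$, which has the stated size. The right side is $o(1)$, uniformly over algorithms and over $t\le T_i$.

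When the event in (7) holds and $F(x_t)<\Lambda\epsilon$, we have $\Delta(x_t)\ge\epsilon$. So for large $i$, every round $t\le T_i$ has $\mathbb E\Delta(x_t)\ge c_1\epsilon/2$. ∎

*Proof of Theorem 10.* Suppose first that $\nu<2$, and take $s_i=s_1\,i!$. Then $\log T_i=(2+z-o(1))s_i$. Lemma 11 gives $\log R_k^*(T_i)\ge(1+z-o(1))s_i$, which proves the first claim.

Next suppose that $z>1$. Take $a=(1+z)/(2z)<1$ and $s_i=s_1a^{1-i}$, and let $k'$ be the resulting kernel. Then

$$\log(\epsilon_iT_i)=\big(1+z(1-a)\big)s_i-o(s_i)=\beta^*s_{i+1}-o(s_i).$$

Given a large $T$, let $\tau=\log T$ and choose $i$ with $s_i\le\tau/(1+\beta^*)<s_{i+1}$. Both $\log(\epsilon_iT)=\tau-s_i$ and $\beta^*s_{i+1}$ are at least $\underline\theta\tau$. Lemma 11 gives $\log R^*_{k'}(T)\ge(\underline\theta-o(1))\tau$, which proves the second claim.

In the remaining cases the claimed exponent is $1/2$. For $d=1$ and a squared exponential kernel with a sufficiently short length scale, every algorithm has Bayesian regret $\Omega(\sqrt T)$ [Sca18]. Apply this kernel to the first coordinate of $\mathbb R^d$. The result is stationary, has smoothness $\nu$ for every $\nu\le2$, and obeys the same lower bound. ∎

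Since $R_k^*(T)\le R_k(T)$, Theorems 8 and 10 prove the two identities in the introduction.

## A Missing Proofs in Section 3

**Proof of Lemma 2.** Let $\delta=(AT^2)^{-1/\nu}$, so that $|e|\le\delta$ implies $\rho(e)\le1/T$. Call a sequence $y_1,\dots,y_j\in S$ *spread* if its $2^j$ subset sums are pairwise more than $\delta$ apart. These sums lie in $[-j,j]^d$. For $j\ge1$, a volume comparison gives $2^j\le(Cj/\delta)^d$, and hence $j=O(\log T)$.

Take a longest spread sequence, which may be empty. Appending any $y\in S$ produces two subset sums within distance $\delta$. Exactly one of them uses the appended term, since otherwise the original sequence would not be spread. Subtracting the two sums gives $|y-\sum_ic_iy_i|\le\delta$ with $c_i\in\{-1,0,1\}$. ∎

**Proof of Lemma 6.** We follow the confidence bound argument of [RV14]. Let $\Gamma\subset X$ be a grid of size $T^{O(1)}$ such that each $x\in X$ is within $T^{-4/\nu}$ of a grid point $[x]$. Let $b=\sqrt{2\log(T|\Gamma|)}$, and define

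$$D_t=\sup_{x\in X}\big(|f(x)-\hat f_t(x)|-b\sigma_t(x)\big)_+ .$$

Given the history, $f(x)-\hat f_t(x)$ is centered normal with standard deviation $\sigma_t(x)\le1$. So the same supremum restricted to $\Gamma$ has expectation at most $|\Gamma|e^{-b^2/2}=1/T$.

It remains to compare $x$ with $[x]$. By the continuity bound of Section 2, $\mathbb E\sup_x|f(x)-f([x])|=O(1/T)$. By Jensen's inequality the same holds for $\hat f_t$. Conditioning does not increase the variance of an increment, so (1) gives

$$|\sigma_t(x)-\sigma_t([x])|\le\rho(x-[x])=O(T^{-2}).$$

Together these bounds show that $\mathbb ED_t=O(1/T)$.

Given the history, $x_t$ is independent of $f$ and has the same law as $x^*=x^*(f)$. Therefore

$$\mathbb E\Delta(x_t)=\mathbb E\big[f(x^*)-\hat f_t(x^*)\big]\le b\,\mathbb E\sigma_t(x^*)+\mathbb ED_t=b\,\mathbb E\sigma_t(x_t)+O(1/T).$$

Summing over $t$ proves the lemma.

If instead $x_t$ maximizes $\hat f_t+b\sigma_t$, as in GP-UCB, then $\Delta(x_t)\le2b\sigma_t(x_t)+2D_t$. The lemma then holds with $2b$ in place of $b$. ∎
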